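\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}

\title[Uniqueness, relaxation and prox-regularity]{Uniqueness and relaxation for integro-differential sweeping processes characterize prox-regular semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Prox-regularity is the usual sufficient condition for uniqueness and relaxation in nonconvex sweeping processes. We prove that it is also necessary for every closed set $S\subset\R^n$ that is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. Such a set is prox-regular if and only if sweeping by its $C^2$ translations has unique solutions, and if and only if the integro-differential sweeping process on $S$ has the relaxation property for all Lipschitz data. For definable moving sets of absolutely continuous variation, uniqueness under all integrable forcings is equivalent to locally uniform prox-regularity from the right, and relaxation on all subintervals forces prox-regularity at all but finitely many times.
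\end{abstract}

\keywords{Sweeping process, prox-regular set, semialgebraic set, uniqueness, relaxation, Lipschitz multimapping, Volterra integral}
\maketitle

\section{Introduction}

Moreau's sweeping process
\begin{equation}\label{eq-Moreau}
 -\dot x(t)\in N_{C(t)}(x(t)),\qquad x(T_0)=x_0\in C(T_0),
\end{equation}
describes a point carried along by a moving closed set $C(t)$, $t\in I:=[T_0,T]$. Moreau \cite{Mor} proved existence and uniqueness for convex sets, and Colombo and Goncharov \cite{CG} did so for prox-regular sets. Edmond and Thibault \cite{ET} added Lipschitz perturbations and obtained a relaxation theorem for the associated control problem. In finite dimensions, existence requires no regularity of the sets if the Clarke normal cone is used \cite{Ben,CG,Thi}. For sets definable in an o-minimal structure, existence with limiting normals is studied in \cite{BR} and the length of trajectories in \cite{DD}.

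The process with a Volterra term was studied in \cite{BHT}. Haddad, Gaouir and Thibault \cite{HGT} then proved existence for
\begin{equation}\label{eq-P}
 -\dot x(t)\in N_{C(t)}(x(t))+f_1(t,x(t))+\int_{T_0}^t f_2(t,s,x(s))\,ds+F(t,x(t)),
\end{equation}
where $F(t,\cdot)$ is Lipschitz with nonconvex values. They also pointed out the \emph{relaxation property}: every solution with $\overline{\co}\,F$ in place of $F$ is a uniform limit of solutions of \eqref{eq-P}. Jourani, Narv\'aez and Vilches \cite{JNV} have since obtained a Filippov theorem for one-sided Lipschitz $F$.

All these uniqueness, stability and relaxation results assume prox-regularity. Particular examples show that the assumption cannot simply be deleted (see, e.g., \cite{HBD}). They do not tell us whether some other set, with a milder singularity, could still give a well-behaved process.

The purpose of this paper is to show that no semialgebraic set can. More generally, let $S\subset\R^n$ be closed and \emph{tame}, that is, definable in a polynomially bounded o-minimal structure. We assume no constraint qualification, no Clarke regularity and no interior points. Theorem \ref{th-main} shows that each of the following is equivalent to the prox-regularity of $S$ at all its points:
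\begin{itemize}
\item uniqueness in \eqref{eq-Moreau} for $C(t)=S+u(t)$ and all $C^2$ paths $u$;
\item the existence of a rule that selects a solution of the forced process on $S$ continuously in the initial point and the forcing;
\item the relaxation property for \eqref{eq-P} with $C\equiv S$ and all Lipschitz data.
\end{itemize}
For moving sets with tame graph and absolutely continuous variation, Theorem \ref{th-unique} gives a necessary and sufficient condition for uniqueness under all integrable forcings. Theorem \ref{th-relax} characterizes relaxation away from finitely many times. The counterexamples work for every normal cone between the proximal cone and the Clarke cone. Polynomial boundedness cannot be dropped (Remark \ref{rem-exp}), and the characterization by relaxation is false without the Volterra term (Remark \ref{rem-memory}).

Section \ref{sec-prel} collects the tools and Section \ref{sec-main} contains the results. The new statements are those of necessity; the sufficiency proofs follow known lines. Several earlier ideas enter the argument. The alternative between large curvature and a bottleneck is familiar for the reach of manifolds \cite{Aam}. Our stable normals are a form of generic identifiability \cite{DIL}, and unstable solutions are built by the Lyapunov--Perron method. That chattering combined with nonuniqueness can defeat relaxation is the idea of Pli\'s's example \cite{Pli}.

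\section{Preliminaries}\label{sec-prel}

We write $B(x,r)$ for the open ball of $\R^n$. Let $S\subset\R^n$ be nonempty and closed, with distance function $d_S$. At $x\in S$, the Clarke normal cone is denoted by $N_S(x)$. It contains the proximal normal cone $N^P_S(x)$, formed by the vectors $\nu$ for which some $c$ satisfies $\langle\nu,y-x\rangle\le c|y-x|^2$ for all $y\in S$.

Let $\Sigma(S)$ be the set of points having at least two nearest points in $S$, and put $\reach(S,x):=d(x,\Sigma(S))$. The set $S$ is \emph{prox-regular at} $x\in S$ when $\reach(S,x)>0$. These points form a relatively open set $\Reg S$, and $\Sing S:=S\setminus\Reg S$. We call $S$ \emph{prox-regular} if $\Sing S=\emptyset$. For compact $S$ this is the usual $R$-prox-regularity for some $R>0$.

By \cite[Theorem 4.8]{Fed} and \cite{PRT}, at $x\in\Reg S$ one has $N_S(x)=N_S^P(x)$ and
\begin{equation}\label{eq-hypo}
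 \langle\nu,y-x\rangle\le\frac{|\nu|\,|y-x|^2}{2\reach(S,x)}\qquad\text{for all }\nu\in N_S(x),\ y\in S.
\end{equation}
It follows that the projection $P_S$ is $2$-Lipschitz on $B(x,\reach(S,x)/4)$.

Let $C:I\rightrightarrows\R^n$ have nonempty closed values and satisfy
\begin{equation}\label{eq-AC}
 |d_{C(t)}(y)-d_{C(s)}(y)|\le|v(t)-v(s)|\qquad\text{for all }y\in\R^n,\ s,t\in I,
\end{equation}
where $v$ is nondecreasing and absolutely continuous. A \emph{solution with forcing} $z\in L^1$ is an absolutely continuous selection $x$ of $C$ on a subinterval such that
\begin{equation}\label{eq-forced}
 \dot x(t)\in z(t)-N_{C(t)}(x(t))\quad\text{a.e.}
\end{equation}
Its \emph{reaction} is $\nu:=z-\dot x$. The solution is \emph{proximal} if $\nu(t)\in N^P_{C(t)}(x(t))$ a.e.

We say that $C$ is \emph{right prox-regular at} $(t_0,p)\in\gph C$, $t_0<T$, if for some $\eps>0$
\[
 \Sigma(C(t))\cap B(p,\eps)=\emptyset\qquad\text{for all }t\in[t_0,t_0+\eps].
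\]
Equivalently, $\reach(C(t),x)$ has a positive lower bound for $(t,x)\in\gph C$ near $(t_0,p)$ with $t\ge t_0$.

\begin{lemma}\label{lem-basic}
\textup{(a)} Every initial datum in $\gph C$ and every $z\in L^1$ admit a solution up to time $T$.

\textup{(b)} A proximal solution satisfies $|\nu|\le|z|+\dot v$ a.e. If $C\equiv S$, then a.e.
\[
 |\dot x|^2=\langle z,\dot x\rangle,\qquad|\nu|^2=\langle z,\nu\rangle,\qquad|\dot x|=d(z,N^P_S(x)).
\]

\textup{(c)} Let $x_1,x_2$ be solutions with forcings $z_i$ and reactions $\nu_i$. At almost every time when both points have reach at least $\rho>0$,
\[
 \frac{d}{dt}|x_1-x_2|\le|z_1-z_2|+\frac{|\nu_1|+|\nu_2|}{2\rho}|x_1-x_2|.
\]

\textup{(d)} Let $x_1,x_2$ be solutions on $[t_1,t_2]$ with the same initial value and with $|z_1(t)-z_2(t)|\le L(t)\max_{s\le t}|x_1(s)-x_2(s)|$, $L\in L^1$. If $C$ is right prox-regular at $(t,x_1(t))$ for all $t<t_2$, then $x_1=x_2$.

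\textup{(e)} Let proximal solutions $x_k$ converge uniformly to $x$, and let their forcings be bounded by a fixed integrable function and converge weakly in $L^1$ to $z$. If $x(t)\in\Reg C(t)$ a.e., then $x$ is a proximal solution with forcing $z$.
\end{lemma}

\begin{proof}
Subtracting $\int z$ reduces (a) to the existence theorem for \eqref{eq-Moreau} with arbitrary closed sets in \cite{Thi}.

For (b), let $x$ and $v$ be differentiable at $t$ and let $\varsigma\in N^P_{C(t)}(x(t))$. The point $x(t+\eps)$ lies within $|v(t+\eps)-v(t)|$ of $C(t)$. Letting $\eps\to0$ from both sides in the proximal inequality gives $|\langle\varsigma,\dot x(t)\rangle|\le|\varsigma|\dot v(t)$, from which (b) follows.

Assertion (c) follows from \eqref{eq-hypo}. For (d), apply (c) and Gronwall's lemma just after the last time up to which $x_1$ and $x_2$ agree.

In (e), the reactions are integrably bounded and converge weakly to $z-\dot x$. For a.e. $t$, their cluster points lie in the closed convex cone $N_{C(t)}(x(t))$ by \eqref{eq-hypo}. Mazur's lemma concludes the proof.
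\end{proof}

Fix a polynomially bounded o-minimal structure on the real field, and call its definable sets and maps \emph{tame}. The semialgebraic sets and the globally subanalytic sets are the main examples. A set described by a first-order formula in tame data is tame. We use curve selection, definable choice and the following facts, for which see \cite{vdD,DM}.

\begin{enumerate}
\item[(T1)] For each $k$, a tame function $g$ on $]0,1[$ is monotone and $C^k$ for small $t>0$. Near $0$ it is either zero or asymptotic to some $ct^a$. Thus $g=O(t^a)$ implies $\dot g=O(t^{a-1})$, and a bounded $g$ has $\dot g=O(t^{\beta-1})$ for some $\beta>0$. Also, if a tame condition on $(t,\eta)$ holds near $\eta=0$ for each small $t>0$, then for some integer $N$ it holds whenever $t$ is small and $|\eta|\le t^N$.
\item[(T2)] A tame set is locally connected and has finitely many components, all tame. If $Z\subset\R\times\R^n$ is tame and $t_0\in\R$, the projection of $Z$ on the time axis is a trivial fibration over some interval $]t_0,t_0+\eps[$. Moreover, the fibres satisfy $(\overline Z)_t=\overline{Z_t}$ for all but finitely many $t$.
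\item[(T3)] A tame set has a finite partition into $C^3$ cells compatible with given tame subsets. Tame maps do not raise dimension. A tame subset with empty interior in a manifold has smaller dimension than that manifold, and $\dim(\overline Z\setminus Z)<\dim Z$ for $Z\neq\emptyset$.
\item[(T4)] (Verdier stratification \cite{Loi}.) A tame set has a finite partition into tame $C^2$ manifolds, compatible with given tame subsets, with the following property. For strata $X\ne Y$ and $p\in Y\cap\overline X$, there is $c$ such that $d(\xi,T_xX)\le c|\xi||x-b|$ for $x\in X$ and $b\in Y$ near $p$ and all $\xi\in T_bY$.
\end{enumerate}

\section{Main Results}\label{sec-main}

\subsection{Hypotheses on the data}

The following hypotheses are in force throughout this section.

\medskip\noindent
$\mathcal H(C)$. The multimapping $C:I\rightrightarrows\R^n$ has nonempty closed values, satisfies \eqref{eq-AC} and has a tame graph.

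\medskip\noindent
$\mathcal H(f_1,f_2,F)$. The maps $f_1,f_2,F$ are measurable in the time variables, and $F$ has nonempty compact values. For every ball of $\R^n$ there are integrable functions $L(t)$ and $g(t,s)$ such that, on this ball, $f_1(t,\cdot)$ and $F(t,\cdot)$ are bounded by $L(t)$, $f_2(t,s,\cdot)$ is bounded by $g(t,s)$, and all three are $L(t)$-Lipschitz. For $F$ we use the Hausdorff distance.

\medskip
On $J=[t_1,t_2]\subset I$, a solution of $\mathcal P(x_0,F)$ is a solution of \eqref{eq-forced} with $x(t_1)=x_0$ and
\[
 -z(t)=f_1(t,x(t))+\int_{t_1}^tf_2(t,s,x(s))\,ds+u(t)
\]
for some measurable $u(t)\in F(t,x(t))$. We say that \emph{relaxation holds on} $J$ if, for all $x_0\in C(t_1)$ and all data satisfying $\mathcal H(f_1,f_2,F)$, every solution of $\mathcal P(x_0,\co F)$ is a uniform limit of solutions of $\mathcal P(x_0,F)$.

Put
\[
 \Sigma:=\{(t,w):w\in\Sigma(C(t))\},\qquad\Omega:=\gph C\setminus\overline\Sigma.
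\]
Near each point of $\Omega$ the reach has a positive lower bound. Fix a partition of $\gph C$ into $C^3$ cells compatible with $\Omega$. When $C\equiv S$, use products with cells of $S$.

Let $E\subset I$ consist of $T_0$, $T$, the times $t$ for which some cell lies in $\{t\}\times\R^n$, and the times for which $(\overline\Sigma)_t\ne\overline{\Sigma_t}$. The set $E$ is finite, and
\begin{equation}\label{eq-generic}
 \Omega_t=\Reg C(t)\qquad\text{for }t\notin E.
\end{equation}
A cell $M$ with $M_t\ne\emptyset$ for some $t\notin E$ is the graph of a $C^3$ map over an open subset of a coordinate subspace containing the time axis. In particular, its fibres $M_t$ are $C^3$ manifolds.

\subsection{Branching theorem}

Let $(t,x)\in\Omega$, $t\notin E$, and let $M$ be its cell. For $\nu\perp T_xM_t$, let $A_\nu$ be the Weingarten map. It is the symmetric endomorphism of $T_xM_t$ with $\langle A_\nu\dot c(0),\dot c(0)\rangle=\langle\nu,\ddot c(0)\rangle$ for curves $c$ in $M_t$ with $c(0)=x$. If $\chi$ is a normal field along $M_t$ with $\chi(x)=\nu$, then
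\begin{equation}\label{eq-Wein}
 \langle D\chi(x)\xi,\xi'\rangle=-\langle A_\nu\xi,\xi'\rangle\qquad\text{for }\xi,\xi'\in T_xM_t.
\end{equation}

Call $\nu\ne0$ a \emph{stable normal} if $\nu'\in N^P_{C(t)}(x')$ for every $(x',\nu')$ near $(x,\nu)$ in the normal bundle of $M_t$. Positive multiples of stable normals are stable. Let $\kappa(t,x)$ be the least $K\ge0$ such that $A_\nu\le K|\nu|\,\mathrm{Id}$ for all stable normals $\nu$ at $x$.

\begin{lemma}\label{lem-curv}
Let $t\notin E$, $S=C(t)$ and $a\in\Reg S$. If $\kappa(t,\cdot)\le K$ near $a$, there is a ball $W$ centered at $a$ such that
\begin{equation}\label{eq-K}
 \langle\nu,y-x\rangle\le K|\nu||y-x|^2\qquad\text{for }x,y\in S\cap W,\ \nu\in N_S(x).
\end{equation}
\end{lemma}

\begin{proof}
Take $W$ so small that $P_S$ is Lipschitz on $W$, $Kd_S\le1/2$ on $W$, and $\kappa(t,\cdot)\le K$ on $P_S(W)$. The normal bundle of each $M_t$ has dimension $n$, and the nonzero proximal normals that are not stable form a tame subset with empty interior. By (T3), the corresponding points $x+\nu$ form a null set. The boundary of each $W\cap P_S^{-1}(M_t)$ is also null.

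Hence, for almost every $w\in W\setminus S$, the map $P_S$ is differentiable at $w$ and sends a neighborhood of $w$ into one $M_t$, and $\nu:=w-P_S(w)$ is stable. Let $\Pi$ be the orthogonal projection on the tangent space of $M_t$ at $P_S(w)$. For $h\in\R^n$ put $\xi:=DP_S(w)h$. Differentiating the relation $w-P_S(w)\perp T_{P_S(w)}M_t$ gives $\Pi h=\xi-A_\nu\xi$, so $|\xi|\le|\Pi h|/(1-Kd_S(w))$. Since $d_S\nabla d_S=\mathrm{Id}-P_S$, we obtain at $w$
\[
 d_S\langle\nabla^2d_S\,h,h\rangle=|h|^2-\langle\nabla d_S,h\rangle^2-\langle\xi,h\rangle
 \ge|\Pi h|^2-\frac{|\Pi h|^2}{1-Kd_S}\ge-2Kd_S|h|^2.
\]

As $\nabla d_S$ is locally Lipschitz on $W\setminus S$, the function $\psi:=d_S+K|\cdot|^2$ is locally convex there. At points of $S$ it touches its convex minorant $K|\cdot|^2$. Thus the continuous function $\psi$ has a local supporting affine function at every point of $W$, and is therefore convex on $W$.

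If $\nu\in N_S(x)$ is a unit vector, then $\nabla d_S(x+\eps\nu)=\nu$ for small $\eps>0$. Write the gradient inequality for $\psi$ at $x+\eps\nu$ and let $\eps\downarrow0$ to get \eqref{eq-K}.
\end{proof}

We show next that unbounded curvature produces two solutions, however thin the region in which it occurs.

\begin{proposition}\label{prop-unbounded}
Let $(t_0,p)\in\gph C$ and suppose that $\kappa(t,x)\to\infty$ along some sequence $(t,x)\to(t_0,p)$ with $t>t_0$. Then there are a tame integrable forcing $z$ and a tame solution $x$ starting from $(t_0,p)$ with the following property. For every small $\tau>0$, there is a solution $y$ on $[t_0,t_0+\tau]$ with the same forcing and initial point such that $y(t_0+\tau)\ne x(t_0+\tau)$. Both graphs lie in $\Omega$ for $t>t_0$.
\end{proposition}

\begin{proof}
We may assume $t_0=0$. All assertions below concern small $t>0$.

\smallskip\noindent\textbf{Step 1. The forcing.}
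By curve selection there are a cell $M\subset\Omega$, a tame curve $x(t)\in M_t$ tending to $p$, and tame unit stable normals $\nu(t)$ at $x(t)$ such that the eigenvalues $\kappa_1(t)\ge\dots\ge\kappa_k(t)$ of $A_{\nu(t)}$ satisfy $\kappa_1(t)\to\infty$. Choose a tame orthonormal eigenbasis $e_i(t)$. By (T1), $\dot e_i=o(1/t)$ and $\kappa_1\ge t^{-2b}$ for some rational $b>0$. Put
\[
 \lambda:=t^{b-1},\qquad z:=\dot x+\lambda\nu,\qquad\ell:=\lambda\kappa_1\ge t^{-1-b}.
\]
Then $z$ is tame and integrable, and $x$ is a solution with forcing $z$.

\smallskip\noindent\textbf{Step 2. An equation on the cell.}
For $(t,y)\in M$, let $\chi(t,y)$ be the unique vector normal to $M_t$ at $y$ for which $(1,z(t)-\chi(t,y))$ is tangent to $M$. Then $\chi(t,x(t))=\lambda\nu$. By stability, $\chi(t,y)\in N^P_{C(t)}(y)$ for $y\in M_t$ near $x(t)$.

By (T1) there is $N_1$ such that, on $M_t\cap B(x(t),t^{N_1})$, this inclusion holds and $\eta_i:=\langle y-x(t),e_i(t)\rangle$ are coordinates. The inverse $y=\Psi(t,\eta)$ is tame and $C^3$, and is defined for $|\eta|\le t^N$ with some $N$. In these coordinates the equation $\dot y=z-\chi(t,y)$ on $M$ reads
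\[
 \dot\eta_i=H_i(t,\eta):=-\langle\chi(t,\Psi),e_i\rangle+\langle\Psi-x,\dot e_i\rangle.
\]
We have $H(t,0)=0$, and \eqref{eq-Wein} gives $\partial_jH_i(t,0)=\lambda\kappa_i\delta_{ij}+\langle e_j,\dot e_i\rangle$. After increasing $N$, (T1) yields
\[
 H_i=\lambda\kappa_i\eta_i+R_i(t,\eta),\quad R(t,0)=0,\quad\|D_\eta R\|\le1/t\qquad\text{for }|\eta|\le t^N.
\]

\smallskip\noindent\textbf{Step 3. The second solution.}
Choose $\theta\in]0,1[$ different from the limits of the ratios $\kappa_i/\kappa_1$, and put $a_i:=\lambda\kappa_i-\theta\ell$. For small $\tau$, each $a_i$ has constant sign on $]0,\tau]$, with $a_1>0$ and $|a_i(t)|\ge2\sqrt k/t$. Let $\tau_i:=\tau$ if $a_i>0$, and $\tau_i:=0$ otherwise.

The weight $\omega(t):=\exp(-\theta\int_t^\tau\ell)$ vanishes at $0$ faster than every power of $t$. So there is $\eps>0$ with $2\eps\omega(t)\le t^N$ on $]0,\tau]$. For continuous $\zeta:]0,\tau]\to\R^k$ with $\sup|\zeta|\le2\eps$, define
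\[
 (\mathcal T\zeta)_i(t):=\eps\delta_{i1}e^{-\int_t^\tau a_1}+\int_{\tau_i}^te^{\int_s^ta_i}\,\frac{R_i(s,\omega(s)\zeta(s))}{\omega(s)}\,ds.
\]
Since $\big|\int_{\tau_i}^te^{\int_s^ta_i}|a_i(s)|\,ds\big|\le1$, the map $\mathcal T$ is a $\frac12$-contraction of this ball into itself.

For its fixed point, $\eta:=\omega\zeta$ solves $\dot\eta=H(t,\eta)$, with $|\eta|\le t^N$ and $\eta_1(\tau)=\eps$. Hence $y:=\Psi(t,\eta)$ is a proximal solution on $]0,\tau]$, tends to $p$ at $0$, and satisfies $y(\tau)\ne x(\tau)$. It is absolutely continuous on $[0,\tau]$ by Lemma \ref{lem-basic}(b).
\end{proof}

When the curvature is bounded, we use the gradient flow of a squared distance.

\begin{lemma}\label{lem-flow}
Let $S$ be closed, $w\in\R^n$, $4Kr\le1$ and $D:=\Reg S\cap B(w,r)$. Assume that \eqref{eq-K} holds near every point of $D$. Put $\phi(x):=\frac12|x-w|^2$ and $\sigma(x):=d(w-x,N_S(x))$. Then $\dot x\in w-x-N_S(x)$ defines a continuous local semiflow on $D$, along which a.e.
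\[
 |\dot x|=\sigma(x)\le r,\qquad\frac{d}{dt}\phi(x)=-\sigma(x)^2.
\]
For an equilibrium $a\in D$, let the basin $\mathcal A(a)$ be the set of points whose trajectory stays in $D$ for all $t\ge0$ and converges to $a$. Then $\mathcal A(a)$ is open in $S$ and
\begin{equation}\label{eq-slope}
 |x-a|\le2\sigma(x)\qquad\text{for }x\in\mathcal A(a).
\end{equation}
If $D=S\cap B(w,r)$, distinct equilibria lie in distinct components of $D$.
\end{lemma}

\begin{proof}
Local existence follows from Lemma \ref{lem-basic}(a),(c) by Picard iteration, and the identities follow from Lemma \ref{lem-basic}(b). Reactions have norm at most $r$. By \eqref{eq-K}, sufficiently close trajectories therefore satisfy
\[
 \frac{d}{dt}|x-y|\le(-1+2Kr)|x-y|\le-\tfrac12|x-y|.
\]
The required closeness is uniform near compact subsets of $D$. This gives uniqueness and continuous dependence. It also shows that each equilibrium attracts a neighborhood, so basins are open.

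The constant path $x(0)$ solves the inclusion up to an error of norm $\sigma(x(0))$, with reaction of norm at most $r$. The same computation gives $|x(h)-x(0)|\le h\sigma(x(0))$ for small $h$. Comparing $x$ with $x(\cdot+h)$, we obtain $|\dot x(t)|\le e^{-t/2}\sigma(x(0))$. Integration proves \eqref{eq-slope}.

If $D=S\cap B(w,r)$, every trajectory stays in a compact subset of $D$ and has finite length, so it converges to an equilibrium. The basins then partition $D$ into open sets.
\end{proof}

We can now construct branching solutions for an arbitrary tame set that is not prox-regular.

\begin{theorem}\label{th-branch}
Let $C\equiv S$ be closed and tame, and let the open set $U$ meet $\Sing S$. There are $q\in U\cap\Sing S$, numbers $\tau,m_0>0$, a $C^1$ map $z$ on $[0,\tau+m_0]$ and a tame $C^2$ arc $\gamma:[0,m_0]\to S$ with $\gamma(0)=q$ such that:

\textup{(a)} For $0<m\le m_0$, the forcing $z(\cdot+m)$ has a solution $x_m:[0,\tau]\to\Reg S$ starting from $\gamma(m)$. For each $\delta>0$, all points $x_m(s)$ with $s\ge\delta$ lie in one compact subset of $\Reg S$.

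\textup{(b)} The forcing $z$ has a solution $y$ on $[0,\tau]$ starting from $q$, with $y(s)\in\Reg S$ for $s>0$ and $\inf_m|x_m(\tau)-y(\tau)|>0$.

\textup{(c)} The forcing $z$ has another solution $\hat x$ starting from $q$, with $\hat x(s)\in\Reg S$ for $s>0$ and $\hat x(\tau)\ne y(\tau)$.
\end{theorem}

\begin{proof}
Assertion (c) follows from (a), (b) and Lemma \ref{lem-basic}(b),(e), by taking a uniform cluster point of $x_m$ as $m\downarrow0$.

Take a Verdier stratification of $S$ compatible with $\Sing S$. Among the strata in $\Sing S$ that meet $U$, choose one, $Y$, of maximal dimension. By (T3) there is $p\in Y\cap U$ near which $\Sing S=Y$. A proximal normal is orthogonal to the stratum through its base point. So (T4) gives $c$ such that, for $x\in\Reg S$ and $b\in Y$ near $p$,
\begin{equation}\label{eq-Verdier}
 |\langle\nu,\xi\rangle|\le c|\nu||\xi||x-b|\qquad\text{for }\nu\in N_S(x),\ \xi\in T_bY.
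\end{equation}
Here $\kappa$ does not depend on time.

\smallskip\noindent\textbf{Step 1. The case of unbounded curvature.}
If $\kappa$ is unbounded near $p$, put $q:=p$ and apply Proposition \ref{prop-unbounded} with $t_0=0$. The time change $t=s^L$ sends solutions with forcing $z(t)$ to solutions with forcing $Ls^{L-1}z(s^L)$. By (T1), for a large integer $L$ the new forcing is $C^1$ and the new tame solution is $C^2$, up to $s=0$. Denote the transformed objects again by $z,x,y,\tau$. Then $\gamma(m):=x(m)$ and $x_m:=x(\cdot+m)$ satisfy (a) and (b) for small $m_0$.

\smallskip\noindent\textbf{Step 2. The case of bounded curvature: choice of a basin.}
From now on let $\kappa\le K$ near $p$. Choose $r$ with $4Kr\le1$ and $B(p,2r)\subset U$ such that this bound, \eqref{eq-Verdier} and the equality $\Sing S=Y$ hold in $B(p,2r)$. Since $Y$ is $C^2$, we may also arrange that for every $w\in B(p,r)$
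\begin{equation}\label{eq-one}
 \text{at most one }b\in Y\cap B(p,2r)\text{ satisfies }w-b\perp T_bY.
\end{equation}

There are points $w$ arbitrarily near $p$ with two nearest points $a_1\ne a_2$ in $S$. By local connectedness, we can choose $w$ so that $p,a_1,a_2$ lie in one component of $S\cap B(w,r)$. By \eqref{eq-one} we may assume $a_1\notin Y$.

Lemmas \ref{lem-curv} and \ref{lem-flow} apply, and $a_1$ is an equilibrium. Its basin $\mathcal A_1$ does not contain $p$, so its boundary $\partial\mathcal A_1$ in $S$ meets $B(w,r)$. Let $q$ be a point of $\partial\mathcal A_1$ nearest to $w$, and put
\[
 \rho:=|q-w|<r,\qquad G_1:=\mathcal A_1\cap B(w,\rho).
\]
The set $G_1$ is open and closed in $S\cap B(w,\rho)$. Hence it is tame, and $G_1\cap\{\phi\le l\}$ is a compact subset of $\Reg S$ for each $l<\rho^2/2$.

\smallskip\noindent\textbf{Step 3. The point $q$ belongs to $Y\cap\overline{G_1}$.}
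Suppose $q\in\Reg S$. Its trajectory stays outside $\mathcal A_1$ and, by continuous dependence, in $\overline{\mathcal A_1}$. By the choice of $q$, the function $\phi$ cannot decrease along it. So $q$ is an equilibrium, and its basin is a neighborhood of $q$ disjoint from $\mathcal A_1$. This is impossible, hence $q\in Y$.

Fix $0<\alpha\le|q-a_1|/4$. By \eqref{eq-slope},
\begin{equation}\label{eq-alpha}
 \sigma\ge\alpha\qquad\text{on }\mathcal A_1\cap B(q,2\alpha).
\end{equation}
Take points of $\mathcal A_1$ tending to $q$ and let them flow for a fixed time $\delta\le\alpha/r$. They move by at most $r\delta$, and for those close to $q$ the value of $\phi$ falls by at least $\alpha^2\delta$. The resulting points therefore eventually lie in $G_1$. Letting $\delta\downarrow0$ gives $q\in\overline{G_1}$.

\smallskip\noindent\textbf{Step 4. Both basins lead to the same point $q$.}
We claim that $w-q\perp T_qY$. Otherwise there is a $C^1$ curve $b:[0,\delta]\to Y$ with $b(0)=q$, $|\dot b|\le1$ and $\frac{d}{dt}\phi(b)<0$. Let $y_k$ be solutions with forcing $\dot b$ such that $y_k(0)\in G_1$ and $y_k(0)\to q$.

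While $y_k$ stays in $G_1$, its reaction satisfies $|\nu|^2=\langle\nu,\dot b\rangle$. By \eqref{eq-Verdier} and Gronwall's lemma,
\[
 |\dot y_k-\dot b|\le c|y_k-b|,\qquad|y_k-b|\le e^{c\delta}|y_k(0)-q|.
\]
For large $k$, $\phi(y_k)$ is thus decreasing, so $y_k$ cannot leave $G_1$. It follows that $b(\delta)\in\overline{G_1}\cap B(w,\rho)=G_1$, which contradicts $G_1\subset\Reg S$. The claim is proved.

Since $G_1\ne\emptyset$, we have $\rho>d_S(w)$, so $a_2\ne q$. By \eqref{eq-one}, $a_2\notin Y$. The preceding arguments therefore apply to $a_2$, and by \eqref{eq-one} they give the same $q$ and $\rho$. We obtain a set $G_2$, disjoint from $G_1$, with the same properties. Decrease $\alpha$ so that \eqref{eq-alpha} holds for both basins.

\smallskip\noindent\textbf{Step 5. A constant forcing.}
Take $z\equiv w-q$. A solution $x$ lying in $G_i\cap B(q,\alpha/4)$ satisfies
\[
 \rho\ge|\dot x|=d(z,N_S(x))\ge\sigma(x)-|x-q|\ge\tfrac34\alpha,
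\]
and consequently
\[
 \frac{d}{dt}\phi(x)=\langle x-q,\dot x\rangle-|\dot x|^2\le-\tfrac38\alpha^2.
\]
Put $\tau:=\alpha/(8\rho)$. Every solution starting in $G_i\cap B(q,\alpha/8)$ then satisfies
\[
 x(s)\in G_i\cap\{\phi\le\tfrac12\rho^2-\tfrac38\alpha^2s\}\qquad\text{for }0\le s\le\tau.
\]

By curve selection, choose a tame arc $\gamma$ with $\gamma(0)=q$ and $\gamma(m)\in G_1\cap B(q,\alpha/8)$ for $m>0$. Replacing $m$ by a large power makes it $C^2$ on some $[0,m_0]$. Solutions $x_m$ starting from $\gamma(m)$ satisfy (a). Let $y$ be a uniform limit of solutions whose initial points lie in $G_2$ and tend to $q$. Then $y(s)\in G_2$ for $s>0$, and Lemma \ref{lem-basic}(e) gives (b).
\end{proof}

\subsection{Uniqueness theorem}

To pass to moving sets, we run the preceding solutions so fast that the set is almost at rest.

\begin{lemma}\label{lem-transfer}
Let $t_0\notin E$ and suppose that $S:=C(t_0)$ is not prox-regular. Take the objects given by Theorem \ref{th-branch}. There are $t_2>t_0$, as close to $t_0$ as desired, and an absolutely continuous increasing bijection $s:[t_0,t_2]\to[0,\tau]$ such that the forcings $Z_m(t):=\dot s(t)z(s(t)+m)$ have the following properties.

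\textup{(a)} For $0<m\le m_0$, $Z_m$ has a solution $X_m$ starting from $(t_0,\gamma(m))$ whose graph lies in $\Omega$.

\textup{(b)} $Z_0$ has two distinct proximal solutions $\hat X,\bar X$ starting from $(t_0,q)$, and $\inf_{m>0}|X_m(t_2)-\bar X(t_2)|>0$.
\end{lemma}

\begin{proof}
Put $h(t):=v(t)-v(t_0)$ and $c:=\max|z|$. We work on an interval where $h\le1$. By \eqref{eq-generic}, each compact $Q\subset\Reg S$ admits $\rho=\rho(Q)\in]0,1]$ such that $(t,x)\in\Omega$ and $\reach(C(t),x)\ge\rho$ whenever $x\in C(t)$, $0\le t-t_0\le\rho$ and $d_Q(x)\le\rho$.

Let $\xi$ be one of $x_m,\hat x,y$. For any time change $s$, let $X$ be a solution for the moving set with the corresponding forcing $Z_m$ or $Z_0$, and put $\delta:=|X-\xi\circ s|$. Each of the two points is within $h$ of the set containing the other. As long as $\xi(s)\in Q$, $\delta\le\rho$ and $t-t_0\le\rho$, \eqref{eq-hypo} and Lemma \ref{lem-basic}(b) give
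\[
 \frac{d}{dt}\delta^2\le(2c\dot s+\dot v)\Big(2h+\frac{(\delta+h)^2}{\rho}\Big)\le\frac4\rho(2c\dot s+\dot v)(\delta^2+h).
\]
On such an interval $[t',t]$ we obtain
\begin{equation}\label{eq-transfer}
 \delta(t)^2\le L(Q)\big(\delta(t')^2+h(t)\big),\qquad L(Q):=e^{4(2c\tau+1)/\rho(Q)}.
\end{equation}
The constant does not depend on $s$.

For $j\ge0$, let $Q_j\subset\Reg S$ be a compact set containing $\xi([2^{-j-1}\tau,\tau])$ for all our paths $\xi$. Let $g>0$ be a lower bound for the distances from $y(\tau)$ to $\hat x(\tau)$ and to all $x_m(\tau)$. Choose numbers $\eps_j$, and then a strictly decreasing sequence $\theta_j\to t_0$, so that
\begin{gather*}
 0<\eps_j<\min\{\rho(Q_j),g/3\},\qquad 2L(Q_j)\eps_{j+1}^2\le\eps_j^2,\\
 \theta_j-t_0\le\rho(Q_j),\qquad(2L(Q_j)+j)h(\theta_j)\le\eps_j^2.
\end{gather*}
Put $t_2:=\theta_0$ and $s(\theta_j):=2^{-j}\tau$, and interpolate affinely. By \eqref{eq-transfer} and continuity,
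\begin{equation}\label{eq-induct}
 \delta(\theta_{j+1})\le\eps_{j+1}\quad\Longrightarrow\quad\delta\le\eps_j\text{ on }[\theta_{j+1},\theta_j].
\end{equation}

For $m>0$, let $X_m$ be any solution starting from $(t_0,\gamma(m))$. Apply \eqref{eq-transfer} near $t_0$ with $Q=x_m([0,\tau])$. It gives $\delta(\theta_j)^2\le L(Q)h(\theta_j)\le\eps_j^2$ for all large $j$. By \eqref{eq-induct}, the graph of $X_m$ lies in $\Omega$ and $|X_m(t_2)-x_m(\tau)|\le g/3$.

For $\xi=\hat x$ or $\xi=y$, start a solution at time $\theta_j$ from a point within $h(\theta_j)\le\eps_j$ of $\xi(2^{-j}\tau)$, and let $j\to\infty$. By \eqref{eq-induct} and Lemma \ref{lem-basic}(b),(e), a subsequence converges to a proximal solution that ends within $g/3$ of $\xi(\tau)$. It starts from $q$ because $\eps_j\to0$. These limits are $\hat X$ and $\bar X$, respectively.
\end{proof}

\begin{theorem}\label{th-unique}
Under $\mathcal H(C)$, the following are equivalent.

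\textup{(a)} $C$ is right prox-regular at every $(t_0,p)\in\gph C$ with $t_0<T$.

\textup{(b)} On every compact subinterval of $I$, for every initial point and every integrable forcing, \eqref{eq-forced} has exactly one solution.

\textup{(c)} For all such data, \eqref{eq-forced} has at most one proximal solution.
\end{theorem}

\begin{proof}
Lemma \ref{lem-basic}(a),(d) gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear.

Assume (c). By Lemma \ref{lem-transfer}, $C(t)$ is prox-regular for $t\notin E$. Fix $(t_0,p)$. By Proposition \ref{prop-unbounded}, there are $K,r,\eps>0$ with $4Kr\le1$ such that $J:=]t_0,t_0+\eps[$ avoids $E$ and $\kappa(t,x)\le K$ for $t\in J$ and $x\in C(t)\cap B(p,2r)$.

Suppose that $(t_0,p)$ lies in the closure of $\Sigma\cap\{t>t_0\}$. After shrinking $J$, curve selection gives continuous tame paths $w,a_1,a_2$ on $J$, tending to $p$ as $t\downarrow t_0$, such that $a_1(t)\ne a_2(t)$ are nearest points of $C(t)$ to $w(t)$. By Lemmas \ref{lem-curv} and \ref{lem-flow}, they lie in different components of $C(t)\cap B(w(t),r)$. By (T2), after shrinking $J$ again, their graphs lie in different components $\mathcal Z_1,\mathcal Z_2$ of
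\[
 \{(t,x):t\in J,\ x\in C(t)\cap B(w(t),r)\}.
\]

Start solutions with zero forcing from $(t_k,a_i(t_k))$, where $t_k\downarrow t_0$. Their speed is at most $\dot v$. If $J$ is short enough, they remain within $r/2$ of $w(t)$, and so their graphs remain in $\mathcal Z_i$. By Lemma \ref{lem-basic}(e), subsequences converge to proximal solutions starting from $(t_0,p)$, with graphs over $J$ in $\mathcal Z_1$ and $\mathcal Z_2$. This contradicts (c).

Thus $\Sigma(C(t))$ avoids a fixed ball about $p$ for $t>t_0$ near $t_0$. On a smaller ball, the gradients $\mathrm{Id}-P_{C(t)}$ of $\frac12d_{C(t)}^2$ are $3$-Lipschitz. The uniform limit $\frac12d^2_{C(t_0)}$ is therefore differentiable there, which implies uniqueness of nearest points in $C(t_0)$. This proves (a).
\end{proof}

\subsection{Relaxation theorem}

\begin{theorem}\label{th-relax}
Assume $\mathcal H(C)$.

\textup{(a)} If $C$ is right prox-regular at all points of its graph over $[t_1,t_2[$, then relaxation holds on $[t_1,t_2]$.

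\textup{(b)} Suppose that $t_0\notin E$ and $C(t_0)$ is not prox-regular. Then every neighborhood of $t_0$ contains an interval $[t_1,t_2]$ carrying data $x_0,f_1,f_2,F$ with the following property: the endpoint of some proximal solution of $\mathcal P(x_0,\co F)$ is at positive distance from the set of endpoints of all solutions of $\mathcal P(x_0,F)$. The data satisfy $\mathcal H(f_1,f_2,F)$ globally on $\R^n$, and each $F(t,x)$ has at most two points.

Consequently, for an open interval $J\subset I\setminus E$, relaxation holds on all compact subintervals of $J$ if and only if $C(t)$ is prox-regular for all $t\in J$.
\end{theorem}

\begin{proof}
The last assertion follows from (a), (b) and \eqref{eq-generic}.

\smallskip
(a) Let $y$ solve $\mathcal P(x_0,\co F)$ with selection $\bar u$. Compose the data with the projection on a ball containing the range of $y$ in its interior. We may then assume that their bounds hold globally, so all forcings below are bounded by one $\beta\in L^1$. Aumann's convexity theorem, applied on fine partitions, gives measurable $u_k(t)\in F(t,y(t))$ with $u_k\rightharpoonup\bar u$ in $L^1$.

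Let $\mathcal K$ be the set of absolutely continuous paths starting from $x_0$ with $|\dot x|\le2\beta+\dot v$. It is convex and compact for the uniform norm. For $x\in\mathcal K$, let $\Phi_k(x)$ be the $L^1$-closure of the set of measurable selections $u$ of $F(\cdot,x(\cdot))$ with
\[
 |u-u_k|<L|x-y|+1/k\quad\text{a.e.}
\]
These sets are nonempty and decomposable, that is, stable under measurable patching. The multimapping $\Phi_k$ is lower semicontinuous. Indeed, if $x_j\to x$ and $u$ is as above, select a point of $F(t,x_j(t))$ nearest to $u(t)$. The strict inequality then fails only on a set of measure tending to zero, on which we use a point nearest to $u_k(t)$.

By \cite{Fry}, a lower semicontinuous multimapping from a compact space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection. Let $\varphi_k$ be one for $\Phi_k$. Send $x\in\mathcal K$ to the solution starting from $x_0$ with forcing
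\[
 -f_1(t,x(t))-\int_{t_1}^tf_2(t,s,x(s))\,ds-\varphi_k(x)(t).
\]
By Lemma \ref{lem-basic}, this is a well-defined continuous self-map of $\mathcal K$. Schauder's theorem gives a fixed point $x_k$, which solves $\mathcal P(x_0,F)$.

Along a subsequence, $x_k\to x$ uniformly and $\varphi_k(x_k)-u_k$ converges weakly to a function bounded by $L|x-y|$. Lemma \ref{lem-basic}(e), followed by Lemma \ref{lem-basic}(d), gives $x=y$.

\smallskip
(b) Use the notation of Lemma \ref{lem-transfer}. We construct a memory term that records an initial chattering and steers every ordinary solution to some $\gamma(m)$ with $m>0$. A relaxed solution will reach $\gamma(0)=q$.

\smallskip\noindent\textbf{Step 1. Paths leading to the arc.}
Decrease $m_0<1$ so that, for $0<\mu\le m_0$, $\gamma$ is $C^3$, $\gamma'(\mu)\ne0$, and $(t_0,\gamma(\mu))$ lies in one cell $M\subset\Omega$. In the graph representation of $M$, vary the time while keeping the other free coordinates fixed. This gives a tame $C^3$ map $\Gamma(t,\mu)\in M_t$ with $\Gamma(t_0,\mu)=\gamma(\mu)$.

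By (T1), after decreasing $m_0$ there is $N$ such that $|\gamma'(\mu)|\ge2\mu^N$ and, for $|t-t_0|\le\mu^N$, the map $\Gamma$ is defined and its derivatives of orders $1$ to $3$ are bounded by $\mu^{-N}$. On the smaller region $|t-t_0|\le\mu^{2N}$, the maps $\Gamma,\Gamma_\mu,\Gamma_{\mu\mu}$ therefore differ from $\gamma,\gamma',\gamma''$ by at most $\mu^N$, and
\[
 |\Gamma_t|,\ |\Gamma_{t\mu}|\le|t-t_0|^{-1/2}.
\]

For $t_1<t_0$ close to $t_0$ and small $m_1>0$, define
\[
 \Lambda(t,m):=\Gamma\big(t,(t_0-t)^{1/(2N)}+m\big),\qquad t_1\le t<t_0,\quad0\le m\le m_1.
\]
Then $\Lambda(t,m)\to\gamma(m)$ as $t\uparrow t_0$. Both $\Lambda_t$ and $\Lambda_{tm}$ are bounded by one integrable function of $t$. Put
\[
 W(t,m):=\Lambda_t(t,m)\ \text{ for }t<t_0,\qquad W(t,m):=Z_m(t)\ \text{ for }t_0\le t\le t_2.
\]
The norm of $W(t,\cdot)$ and its Lipschitz constant on $[0,m_1]$ are bounded by an integrable function.

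Near $(t_1,0)$, the map $\Lambda$ is also defined for negative $m$, is $C^3$, and satisfies $\Lambda_m\ne0$. Decrease $m_1$ and choose $0<h\le m_1$ with $t_1+5h<t_0$ so that $(t,m)\mapsto(t,\Lambda(t,m))$ is a bi-Lipschitz embedding of $[t_1,t_1+5h]\times[-m_1,m_1]$ into $\Omega$. By Lipschitz extension, there is a Lipschitz function $\pi:\R\times\R^n\to[-m_1,m_1]$ with $\pi(t,\Lambda(t,m))=m$ on this rectangle.

\smallskip\noindent\textbf{Step 2. The data.}
Put $J_i:=]t_1+(i-1)h,t_1+ih]$ for $1\le i\le5$, $J_6:=]t_1+5h,t_2]$, $t':=t_1+3h$ and $x_0:=\Lambda(t_1,0)$. For $t\in J_4$, let $\hat\pi=\hat\pi(t,x)$ be the projection of $\pi(t,x)$ on $[0,t-t']$. Define
\begin{align*}
 F(t,x)&:=\{\pm\Lambda_m(t,\pi(t,x))\}\qquad\text{for }t\in J_1,\\[3pt]
 -f_1(t,x)&:=\begin{cases}
 \Lambda_t(t,\pi(t,x)),&t\in J_1\cup J_2\cup J_5,\\
 \Lambda_t(t,\hat\pi)+\dfrac{\hat\pi}{t-t'}\big(\Lambda_m(t,\hat\pi)-\Lambda_m(t,0)\big),&t\in J_4,
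 \end{cases}\\[3pt]
 -f_2(t,s,x)&:=\begin{cases}
 \dfrac1h\,\dfrac{d}{dt}\Lambda\Big(t,\dfrac{t'-t}{h}\pi(s,x)\Big),&(t,s)\in J_3\times J_2,\\[6pt]
 |\pi(s,x)|\,\Lambda_m(t,0),&(t,s)\in J_4\times J_1,\\[3pt]
 h^{-1}W(t,|\pi(s,x)|),&(t,s)\in J_6\times J_5.
 \end{cases}
\end{align*}
In all other cases put $F=\{0\}$, $f_1=0$ and $f_2=0$. These data are globally bounded and Lipschitz in $x$, with bounds integrable in $t$. On $J_4$ this uses $0\le\hat\pi\le t-t'$ and $\Lambda_m(t,\hat\pi)-\Lambda_m(t,0)=O(\hat\pi)$.

\smallskip\noindent\textbf{Step 3. The solutions.}
Given a measurable $e:J_1\to[-1,1]$, consider the single-valued problem in which $F$ is replaced on $J_1$ by $-e(t)\Lambda_m(t,\pi(t,x))$. Put
\[
 a:=\int_{J_1}e,\qquad\omega:=\int_{J_1}\Big|\int_{t_1}^te\Big|\,dt\in[0,1].
\]
Define a continuous function $m(t)$, on $J_1,\dots,J_5$ respectively, by
\[
 \int_{t_1}^te,\qquad a,\qquad a\,\frac{t'-t}{h},\qquad\omega(t-t'),\qquad\omega h.
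\]
Keep $m(t)=\omega h$ up to time $t_0$. Direct substitution shows that $x(t):=\Lambda(t,m(t))$ solves the single-valued problem with zero reaction and reaches $\gamma(\omega h)$ at time $t_0$. After $t_0$ its forcing is $Z_{\omega h}$.

Every solution of $\mathcal P(x_0,F)$ solves such a problem with $|e|=1$ a.e., and then $\omega>0$. The path just described, continued by $X_{\omega h}$, has its whole graph in $\Omega$. By Lemma \ref{lem-basic}(d), it is the only solution of that single-valued problem. Thus every solution of $\mathcal P(x_0,F)$ ends at a point $X_m(t_2)$ with $m>0$.

For $e=0$ we have $\omega=0$. The path reaches $q$, and continuing it by $\bar X$ gives a proximal solution of $\mathcal P(x_0,\co F)$. Lemma \ref{lem-transfer}(b) finishes the proof.
\end{proof}

\subsection{Characterization of prox-regular sets}

For a fixed set, the preceding results combine as follows.

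\begin{theorem}\label{th-main}
For a nonempty closed tame set $S\subset\R^n$, the following are equivalent.

\textup{(a)} $S$ is prox-regular at each of its points.

\textup{(b)} For every $C^2$ path $u$ on a compact interval and every initial point, the process \eqref{eq-Moreau} with $C(t)=S+u(t)$ has at most one proximal solution.

\textup{(c)} There is a continuous map $S\times L^1([0,1],\R^n)\to\mathcal C([0,1],\R^n)$ assigning to each $(x_0,z)$ a solution of $\dot x\in z-N_S(x)$, $x(0)=x_0$.

\textup{(d)} This solution is always unique, and depends on $(x_0,z)$ in a Lipschitz way on bounded sets.

\textup{(e)} For $C\equiv S$, relaxation holds on every compact interval.

Moreover, $\Sing S$ is the closure of the set of points from which two proximal solutions with the same forcing separate immediately.
\end{theorem}

\begin{proof}
Under (a), the reach has a positive lower bound on bounded parts of $S$, so Lemma \ref{lem-basic} gives (d). Clearly (d) implies (c). It also implies (b), since $x$ solves \eqref{eq-Moreau} exactly when $x-u$ is a solution on $S$ with forcing $-\dot u$, and time can be rescaled. Theorem \ref{th-relax} gives (a)$\Leftrightarrow$(e).

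Suppose that (a) fails, and take $q,z,\hat x,y$ from Theorem \ref{th-branch}, rescaled so that $\tau=1$. The path $u:=-\int z$ contradicts (b). For $\xi\in\{\hat x,y\}$ and $\delta>0$, Lemma \ref{lem-basic}(d) shows that the data $(\xi(\delta),z\mathbf 1_{[\delta,1]})$ have the unique solution $\xi(\max\{\cdot,\delta\})$. As $\delta\downarrow0$, both families of data tend to $(q,z)$, while their solutions have different limits. This contradicts (c).

Finally, $\hat x(s)\ne y(s)$ for every $s>0$ by Lemma \ref{lem-basic}(d), and Theorem \ref{th-branch} provides such points $q$ densely in $\Sing S$. From a point of $\Reg S$, solutions are locally unique.
\end{proof}

If $S$ is semialgebraic or globally subanalytic, it suffices to test (b) with real analytic paths $u$. Indeed, the forcing in Step 5 of Theorem \ref{th-branch} is constant. The forcing in Step 1 has a convergent Puiseux expansion, so it becomes analytic at $0$ for a suitable $L$, and $\tau$ may be taken arbitrarily small.

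\begin{rem}\label{rem-exp}
Theorem \ref{th-main} holds in an o-minimal structure if and only if that structure is polynomially bounded. By Miller's dichotomy \cite{Mil}, every other such structure defines the exponential, and hence the graph $S$ of the $C^1$ function $\xi\mapsto\xi^2\log|\xi|$. This curve violates \eqref{eq-hypo} at the origin for every positive constant in place of the reach. However, its solutions satisfy $\dot x=\Pi(x)z$, where the tangent projection $\Pi$ has local modulus of continuity $O(r|\log r|)$. They are unique by Osgood's classical criterion.
\end{rem}

\begin{rem}\label{rem-memory}
The implication (e)$\Rightarrow$(a) fails if one allows only $f_2=0$. Let $S$ be the graph of $|\xi|^{3/2}$, a semialgebraic $C^1$ curve that is not prox-regular. In the arclength coordinate, $\mathcal P(x_0,F)$ is a scalar inclusion whose extreme velocities $g_-\le g_+$ are Carath\'eodory functions. A relaxed solution $\eta$ satisfies $g_-(t,\eta)\le\dot\eta\le g_+(t,\eta)$.

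Let $t$ be a Lebesgue point of $\dot\eta$ and of the maps $t\mapsto g_\pm(t,\cdot)$, with values in the continuous functions on a large compact interval. Suppose that both inequalities are strict at $t$. Starting from $\eta(t)$, follow $g_+$ for a short time $h$ and then follow $g_-$. This path meets $\eta$ again after a time $O(h)$. By Vitali's theorem, disjoint and arbitrarily short intervals of this kind cover almost all such $t$. Replacing $\eta$ on them gives ordinary solutions arbitrarily close to $\eta$.
\end{rem}

\begin{rem}
The converse of Theorem \ref{th-relax}(a) can fail at the exceptional times. The moving set $C(t)=\{-t,t\}\subset\R$, $t\in[0,1]$, is not right prox-regular at $(0,0)$, and two solutions start there. Its solutions do not depend on the forcing, so relaxation holds on every subinterval.
\end{rem}

\end{document}
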